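# Elasticity Inside a Language and Identification from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elasticity is measured here inside a single language, on the relation between its substrings and its contexts. Over a fixed finite alphabet of at least two letters, and for every computable $f$, the context-free languages whose elasticity around each sentence of length $n$ is at most $f(n)$ are shown to be identifiable in the limit from positive data. One such class contains the substitutable context-free languages, the very simple languages and the Dyck languages together. The theorem extends to multiple context-free languages of a fixed dimension $r$, if contexts have $r$ holes. For classes of these languages defined by forbidding finite substring–context tables, a constant bound on elasticity is necessary as well as sufficient, and we determine exactly which sets of tables give an identifiable class. The learner is not claimed to be efficient.

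*Keywords and Phrases:* distributional learning, finite elasticity, identification in the limit, multiple context-free languages, substitutability.

Fix a finite alphabet $\Sigma$ with at least two letters and an integer $r\ge 1$. A *tuple* is an element of $(\Sigma^*)^r$. A *context* is a string over $\Sigma\cup\{\square_1,\dots,\square_r\}$ in which each hole $\square_i$ occurs exactly once. We write $c[w]$ for the result of filling the holes of the context $c$ with the components of the tuple $w$. (For context-free languages, take $r=1$.) A sequence $(w_1,c_1),(w_2,c_2),\dots$ is *elastic* in a language $L\subseteq\Sigma^*$ if

$$c_i[w_i]\notin L\quad\text{for all } i,$$

and

$$c_j[w_i]\in L\quad\text{whenever } i<j.$$

The *internal elasticity* $e(L)$ is the supremum of the lengths of such sequences, and $\mathcal E_d$ is the class of all languages with $e(L)\le d$.

We also need a local version. If $c[w]\in L$, an elastic sequence is *anchored* at $(w,c)$ when $c[w_i]\in L$ and $c_i[w]\in L$ for all $i$. For $f\colon\mathbb N\to\mathbb N$, let $\mathcal A_f$ consist of the languages $L$ such that, whenever $c[w]\in L$, every elastic sequence anchored at $(w,c)$ has length at most $f(|c[w]|)$. If $f$ is the constant $d$, then $\mathcal E_d\subseteq\mathcal A_f$.[1]

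The terminology comes from Wright (1989), as corrected by Motoki, Shinohara and Wright (1991). A family of sets has *finite elasticity* if there are no infinite sequences of elements $s_i$ and members $L_i$ with $s_i\notin L_i$ and with $s_i\in L_j$ for $i<j$. So $L$ has no infinite elastic sequence just when its *residuals* $\{\,w\mid c[w]\in L\,\}$ form a family with finite elasticity. Wright imposed the condition on the class of languages to be learned, and showed that for uniformly recursive classes it guarantees identifiability from positive data. Kanazawa (1994) showed that it passes to inverse images under finite-valued relations.

A second line of work obtains identifiable classes that lack finite elasticity. It includes the reversible languages of Angluin (1982), the substitutable languages of Clark and Eyraud (2007), their extensions by Yoshinaka (2008, 2011), and the finitely typed classes of Kuriyama (2014, 2026). All of these rest on one rule: two expressions of the same sort that share one context share all their contexts. One would like to know which other rules of substitution would serve.

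This note connects the two lines. Substitutability is exactly membership in $\mathcal A_f$ for $f=0$, and Theorem 1 shows that any fixed computable $f$ suffices for identifying multiple context-free languages of dimension $r$. Theorem 2 classifies the rules expressible by forbidden tables, with or without a bounded number of sorts. Such a rule makes these languages identifiable if and only if it forces finite elasticity on the residuals of each of them. Theorem 3 gives counterparts of the theorems of Wright and Kanazawa for the classes $\mathcal E_d$, the latter for rational relations with a bounded number of values.[2]

[1] The intersections of residuals of $L$ form its syntactic concept lattice (Clark 2015, for $r=1$). The number $e(L)$ is the height of this lattice. Anchoring at $(w,c)$ measures the height of the interval between the concepts of $w$ and of $c$. We do not use this description.

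[2] Elastic sequences are the *semi-ladders* of Fabiański, Pilipczuk, Siebertz and Toruńczyk (2018). The Ramsey argument in Theorem 2 is that of their Lemma 2. Parts (a) and (b) of Theorem 3 are known facts about set systems; see their Lemma 4, Wright (1989) and Akama (2011). The shortening of derivations in Theorem 1 is in the spirit of block pumping (Ehrenfeucht, Parikh and Rozenberg 1981) and of test sets for homomorphisms on context-free languages (Albert, Culik and Karhumäki 1982).

Let $\mathcal M_r$ be the class of languages generated by multiple context-free grammars of dimension at most $r$, so that $\mathcal M_1$ is the class of context-free languages. We take the following facts from Seki, Matsumura, Fujii and Kasami (1991). Membership is decidable, uniformly in the grammar. The class $\mathcal M_r$ is effectively closed under union and under rational transductions. Each of its languages has a non-deleting grammar of dimension at most $r$, and *grammar* will mean a grammar of this kind.

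A derivation tree is *complete* if its root is labelled by the start symbol. Each node of a complete tree determines a tuple $w$, derived by the subtree at that node, and a context $c$, such that the yield of the tree is $c[w]$. (If the nonterminal has fewer than $r$ components, pad $w$ with empty strings and put the spare holes at the end of $c$.) Replacing that subtree by another with the same root label, deriving $w'$, changes the yield to $c[w']$.

A class is *identifiable* (in the limit from positive data; Gold 1967) if some algorithm, on every enumeration of every non-empty member $L$, outputs a sequence of grammars that is eventually constant at a grammar for $L$. It is *ineffectively identifiable* if some function, computable or not, does so. We use one standard obstruction (Gold 1967, Angluin 1980):

(G) *Suppose that a class contains an infinite language $L$, and that every finite subset of $L$ is included in a member of the class that is a proper subset of $L$. Then the class is not ineffectively identifiable.*

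Indeed, given a successful learner, we could alternately present the next string of $L$ and present strings from a suitable proper subset until the learner conjectures that subset. This would enumerate $L$ and cause infinitely many wrong conjectures.

**Theorem 1** *Let $f$ be computable. From any grammar $G$ one can compute a finite set $T(G)\subseteq L(G)$ such that, for every $K\in\mathcal A_f$,*

$$T(G)\subseteq K\quad\text{implies}\quad L(G)\subseteq K.\tag{1}$$

*The class $\mathcal M_r\cap\mathcal A_f$ is identifiable, by a learner whose conjectures never generate a string outside the target. In particular, $\mathcal M_r\cap\mathcal E_d$ is identifiable for each $d$.*

*Proof.* We compare trees by their numbers of nodes. For each nonterminal $A$ that occurs in some complete tree, choose a smallest such tree and a node labelled $A$ in it. Let $w_A$ and $c_A$ be the tuple and context at that node, and put $z_A=c_A[w_A]$. The subtree deriving $w_A$ is a smallest tree with root $A$. The remainder, which gives $c_A$, is also as small as the remainder of a complete tree around a node $A$ can be. Otherwise, replacing one of the two parts would give a smaller complete tree containing $A$.

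Let $T(G)$ consist of the strings $z_A$ and the yields of all complete trees in which, for each $A$, no path from the root contains more than $f(|z_A|)+2$ nodes labelled $A$. These trees have bounded height, so $T(G)$ is finite and computable from $G$.

Suppose that $K\in\mathcal A_f$ includes $T(G)$ but not $L(G)$. Take a smallest complete tree $t$ whose yield $z$ is not in $K$. Since $z\notin T(G)$, there is a nonterminal $A$ that labels $n=f(|z_A|)+3$ nodes on one path of $t$. Number these nodes $1,\dots,n$ from the bottom up, and let $w_i$ and $c_i$ be the tuple and context at node $i$. Then

$$c_i[w_i]=z\notin K\quad\text{for all } i.$$

Each of the following strings is the yield of a complete tree smaller than $t$, and so belongs to $K$:

$$c_j[w_i]\ \ (i<j),\qquad c_i[w_A]\ \ (i>1),\qquad c_A[w_i]\ \ (i<n).$$

For the first, the subtree at node $i$ is smaller than the subtree at node $j$. For the second, the tree deriving $w_A$ is no larger than the subtree at node $1$, which is smaller than the subtree at node $i$. For the third, the remainder giving $c_A$ is no larger than the remainder of $t$ around node $n$, which is smaller than the remainder around node $i$.

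Moreover, $c_A[w_A]=z_A\in K$. Therefore

$$(w_2,c_2),\dots,(w_{n-1},c_{n-1})$$

is elastic in $K$ and anchored at $(w_A,c_A)$. Its length is $f(|z_A|)+1$, contrary to $K\in\mathcal A_f$. This proves (1).

Now fix an effective enumeration $G_1,G_2,\dots$ of all grammars. For a finite set $D$ of strings, compute a grammar $H(D)$ for

$$D\ \cup\ \bigcup\{\,L(G_i)\mid i\le |D|\ \wedge\ T(G_i)\subseteq D\,\}.$$

The learner begins with a grammar for $\emptyset$. It keeps its conjecture if that conjecture generates the newest string. Otherwise it changes to $H(D)$, where $D$ is the set of strings seen so far.

Let the target be $L\in\mathcal M_r\cap\mathcal A_f$. By (1), $D\subseteq L(H(D))\subseteq L$. So every conjecture generates all strings seen so far and nothing outside $L$. From some stage on, $L(H(D))=L$. For finite $L$, this is because eventually $D=L$. For infinite $L=L(G_i)$, it is because eventually $|D|\ge i$ and $T(G_i)\subseteq D$.

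If the learner changes its conjecture after that stage, the new conjecture is correct and is never abandoned. If it does not, its standing conjecture generates every string in the enumeration, and so is correct already. ∎

Nothing is assumed in (1) about how $K$ is generated, and the learner never has to decide whether a grammar generates a language in $\mathcal A_f$.

We turn to the converse. A *table* is a finite non-empty matrix $M$ of 0s and 1s. It *occurs* in $L$ if there are tuples $w_i$ for its rows and contexts $c_j$ for its columns, repetitions being allowed, such that

$$c_j[w_i]\in L\iff M_{ij}=1.$$

Any universal first-order statement, without equality, about the relation $c[w]\in L$ amounts to forbidding finitely many tables.

Let $\mathcal F$ be any set of tables. Let $\mathrm{Av}_k(\mathcal F)$ consist of the languages $L$ with the following property. The tuples can be divided into at most $k$ sorts, and the contexts into at most $k$ sorts, so that no table of $\mathcal F$ occurs in $L$ with all its tuples of one sort and all its contexts of one sort. The division may depend on $L$ and need not be computable. For $k=1$, the condition says simply that no table of $\mathcal F$ occurs in $L$.

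Call $M$ a *$<$-table* if there are integers $x_i,y_j$ such that $M_{ij}=1\iff x_i<y_j$, and a *$\ne$-table* if there are integers $x_i,y_j$ such that $M_{ij}=1\iff x_i\ne y_j$. Both properties can be read off from the sets $\{\,j\mid M_{ij}=0\,\}$. The first says that these sets form a chain under inclusion. The second says that any two of them are equal or disjoint.

Write $\mathrm{Ram}(q,m)$ for the least $n$ such that every $q$-colouring of the pairs from an $n$-element set has a homogeneous subset of size $m$.

**Theorem 2** *For every $k\ge1$ and every set $\mathcal F$ of tables, the following are equivalent.*

(i) *$\mathcal M_r\cap\mathrm{Av}_k(\mathcal F)$ is identifiable.*

(ii) *The regular languages in $\mathrm{Av}_k(\mathcal F)$ are ineffectively identifiable.*

(iii) *For every $L\in\mathcal M_r\cap\mathrm{Av}_k(\mathcal F)$, the family of residuals of $L$ has finite elasticity.*

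(iv) *$\mathrm{Av}_k(\mathcal F)\subseteq\mathcal E_d$ for some $d$.*

(v) *$\mathcal F$ contains a $<$-table and a $\ne$-table, possibly the same one.*

*Proof.* Theorem 1 shows that (iv) implies (i). Clearly (i) implies (ii), and (iv) implies (iii). We show that (v) implies (iv), and that (ii) and (iii) both fail if (v) fails.

Assume (v). We may take the integers representing the two tables from $\{1,\dots,m\}$, for some $m$. Suppose that $L\in\mathrm{Av}_k(\mathcal F)$ has an elastic sequence of length $k^2\,\mathrm{Ram}(2,m)$. Pass to a subsequence of length $\mathrm{Ram}(2,m)$ whose tuples are of one sort and whose contexts are of one sort. Colour each pair $i<j$ according to whether $c_i[w_j]\in L$. Take a homogeneous set of size $m$ and renumber it $1,\dots,m$. Then either

$$c_j[w_i]\in L\iff i<j\qquad(1\le i,j\le m),$$

or

$$c_j[w_i]\in L\iff i\ne j\qquad(1\le i,j\le m).$$

In the first case, let $x_i,y_j$ represent the $<$-table in $\mathcal F$; in the second, the $\ne$-table. The tuples $w_{x_i}$ and the contexts $c_{y_j}$ give a forbidden occurrence of that table. Hence (iv) holds with $d=k^2\,\mathrm{Ram}(2,m)$.

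Now assume that (v) fails. Let $\rho$ be one of the relations $<$ and $\ne$ for which $\mathcal F$ contains no $\rho$-table. For a homomorphism $\varphi\colon\Sigma^*\to(\mathbb Z,+)$ and an integer $n$, put

$$L_{\varphi,n}=\{\,z\mid \varphi(z)\mathrel{\rho} n\,\}.$$

Extend $\varphi$ to tuples and contexts by summing over their letters. Then

$$c[w]\in L_{\varphi,n}\iff \varphi(w)\mathrel{\rho}\bigl(n-\varphi(c)\bigr),$$

so only $\rho$-tables occur in $L_{\varphi,n}$. The same is true of $\Sigma^*$, since a table of 1s is a $\rho$-table. All these languages therefore belong to $\mathrm{Av}_1(\mathcal F)\subseteq\mathrm{Av}_k(\mathcal F)$.

First let $\varphi(z)=|z|$. For $n\ge1$, the languages $L_{\varphi,n}$ are regular proper subsets of $\Sigma^*$, and every finite set of strings is included in one of them. By (G), (ii) fails.

Next let $\varphi(z)=|z|_{\mathtt a}-|z|_{\mathtt b}$, where $\mathtt a,\mathtt b$ are distinct letters and $|z|_{\mathtt a}$ counts occurrences of $\mathtt a$. The language $L_{\varphi,0}$ is context-free. The pairs

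$$w_i=(\mathtt a^i,\epsilon,\dots,\epsilon),\qquad c_i=\square_1\cdots\square_r\,\mathtt b^i\qquad(i\ge1)$$

form an infinite elastic sequence in it. So (iii) fails. ∎

Thus every identifiable class of the form $\mathcal M_r\cap\mathrm{Av}_k(\mathcal F)$ is identified by the learner of Theorem 1, for some constant $f$.

For a relation $R\subseteq\Sigma^*\times\Upsilon^*$ and a language $K\subseteq\Upsilon^*$, let $R^{-1}[K]$ be the set of strings that $R$ relates to some member of $K$. The relation is *rational* if a finite transducer computes it.

**Theorem 3**

(a) *$e(K\cap K')\le e(K)+e(K')$. Likewise, if $K\in\mathcal A_f$ and $K'\in\mathcal A_g$, then $K\cap K'\in\mathcal A_{f+g}$.*

(b) *If $K,K'\in\mathcal E_d$, then $e(K\cup K')<\mathrm{Ram}(2,d+1)$.*

(c) *Let $R\subseteq\Sigma^*\times\Upsilon^*$ be a rational relation that relates each string of $\Sigma^*$ to at most $t$ strings. For every $d$ there is a $d'$ such that, for all $K\subseteq\Upsilon^*$, $e(K)\le d$ implies $e(R^{-1}[K])\le d'$.*

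*Proof.* (a) In a sequence elastic in $K\cap K'$, the pairs with $c_i[w_i]\notin K$ form a sequence elastic in $K$, and the others form a sequence elastic in $K'$. An anchor for the whole sequence is an anchor for both parts.

(b) In a sequence elastic in $K\cup K'$, colour each pair $i<j$ by one of $K,K'$ that contains $c_j[w_i]$. A homogeneous subsequence is elastic in the corresponding language.

(c) Take a transducer for $R$ in which each transition reads at most one letter and each state lies on an accepting path. Let $O(p,x,p')$ be the set of outputs of the paths from state $p$ to state $p'$ that read $x$. Extending these paths to accepting paths, by one fixed beginning and one fixed ending, shows that $|O(p,x,p')|\le t$. Number the elements of each of these sets.

Consider a sequence elastic in $R^{-1}[K]$. For each pair $i<j$, choose an accepting path that reads $c_j[w_i]$ and has its output in $K$. The input falls into $2r+1$ possibly empty pieces: the $r$ components of $w_i$, and the $r+1$ stretches of $c_j$ around its holes. Cut the path accordingly. Colour the pair by the order of the holes in $c_j$, the $2r+2$ states that delimit the pieces, and the number of each piece's output in its set $O(p,x,p')$. The number $q$ of possible colours depends only on $r$, $t$ and the transducer.

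Suppose that the sequence has length $\mathrm{Ram}(q,d+3)$. Take a homogeneous set of size $d+3$ and discard its least and greatest members. Each remaining $i$ is the smaller member of some pair with the common colour. That colour therefore selects an output for each component of $w_i$, giving a tuple $w_i'$. Since $i$ is also the larger member of such a pair, the colour selects an output for each stretch of $c_i$, giving a context $c_i'$.

For any remaining $i$ and $j$, the corresponding subpaths fit together into an accepting path that reads $c_j[w_i]$ and writes $c_j'[w_i']$. If $i<j$, this output is the one originally chosen, so it is in $K$. If $i=j$, it is not in $K$, because $c_i[w_i]\notin R^{-1}[K]$. So $K$ has an elastic sequence of length $d+1$, a contradiction. We may take $d'=\mathrm{Ram}(q,d+3)$. ∎

By Theorem 1, any fixed finite combination of unions and of inverse images as in (c), applied to members of $\mathcal M_r\cap\mathcal E_d$, again gives an identifiable class.

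The following examples show the reach and the limits of these theorems. The alphabet varies as needed.

**Example 4** Two tuples that share a context share all their contexts just when the table

$$S=\begin{pmatrix}1&1\\1&0\end{pmatrix}$$

does not occur. This is substitutability. An occurrence of $S$ is the same thing as an anchored elastic sequence of length 1, so $\mathrm{Av}_1(\{S\})=\mathcal A_f$ for $f=0$. Substitutable languages are also in $\mathcal E_2$, since an elastic sequence of length 3 exhibits $S$ on the rows $w_1,w_2$ and the columns $c_3,c_2$.

With $x=(0,1)$ and $y=(2,1)$, we see that $S$ is both a $<$-table and a $\ne$-table. By Theorem 2, this is why forbidding it alone is enough. The window-restricted classes of Yoshinaka (2008) and the typed classes of Kuriyama (2014, 2026) lie in $\mathrm{Av}_k(\{S\})$ for suitable $k$ and $r$, with the empty string given a sort of its own where necessary. For identifiability alone, their sorts need not be known to the learner or be compatible with concatenation. Only their number must be bounded.

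A natural weakening of substitutability says that if two tuples share a context, then one of them has all the contexts of the other. This forbids

$$\begin{pmatrix}1&1&0\\1&0&1\end{pmatrix},$$

which is a $\ne$-table but not a $<$-table. The resulting subclass of $\mathcal M_r$ is not identifiable. It becomes identifiable as soon as one $<$-table, however large, is forbidden as well. ∎

**Example 5** Let $r=1$. Suppose that each letter acts on stacks by popping a prescribed word of length at most 1 and then pushing a prescribed word. The action is undefined if the first word is not on top, and we also allow letters whose action is nowhere defined. Let $L$ be the set of strings that take a fixed initial stack to the empty stack. The Dyck languages have this form. So do the very simple languages (see Yokomori 2003), whose grammars are in Greibach normal form with at most one rule for each letter.

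Every string acts either as the empty map or as a map $\alpha\gamma\mapsto\beta\gamma$, with $\alpha,\beta$ fixed and $\gamma$ arbitrary. In particular, it acts injectively. Suppose that $uwv\in L$. The stack $\sigma$ reached after $u$ and the stack $\tau$ emptied by $v$ depend only on the context $u\square v$, and $|\tau|\le|v|$. The action of $w$ satisfies $\sigma=\alpha\gamma$ and $\tau=\beta\gamma$ for some $\gamma$, so it is determined by $|\gamma|$. Hence the strings accepted by this context have at most $|v|+1$ different actions.

The strings $w_i$ of an elastic sequence have pairwise different actions, since $c_j$ distinguishes $w_i$ from $w_j$ for $i<j$. Therefore $L\in\mathcal A_f$ for $f(n)=n+1$. A single learner thus identifies all these languages together with all substitutable context-free languages.

The growth of $f$ matters here. In the Dyck language with opening bracket $\mathtt a$ and closing bracket $\mathtt b$, the pairs $w_i=\mathtt b^i\mathtt a^i$, $c_i=\mathtt a^{i-1}\square\mathtt b^{i-1}$ form an infinite elastic sequence. Kuriyama (2014) shows that no finite typing makes this language substitutable. Theorem 2 shows that no identifiable class $\mathcal M_1\cap\mathrm{Av}_k(\mathcal F)$ contains it, whatever tables are forbidden. ∎

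**Example 6** Let $\mu$ be a homomorphism from $\Sigma^*$ to the multiplicative monoid of $m\times m$ matrices over a field. Let $\lambda$ be a linear functional on these matrices, and put $L=\{\,z\mid\lambda(\mu(z))=0\,\}$. For a fixed context $c$, the value $\lambda(\mu(c[w]))$ is a linear function of the tensor product of the matrices of the components of $w$. In an elastic sequence, the function belonging to $c_i$ vanishes on the tensors of $w_1,\dots,w_{i-1}$ but not on that of $w_i$. So these tensors are linearly independent, and $e(L)\le m^{2r}$.

Every regular language has this form: use the transition matrices of a complete deterministic automaton, and let $\lambda$ detect rejection. Consequently, by (G), the bound in Theorem 1 cannot be allowed to vary freely with the target.

The language $\{\,z\mid |z|_{\mathtt a}=|z|_{\mathtt b}\,\}$ also has this form, with $m=2$. By Theorem 3, the inherently ambiguous language $\{\,\mathtt a^i\mathtt b^j\mathtt c^l\mid i=j\vee j=l\,\}$ lies in some $\mathcal M_1\cap\mathcal E_d$. For $r=2$, some $\mathcal M_2\cap\mathcal E_d$ contains the cross-serial language $\{\,\mathtt a^i\mathtt b^j\mathtt c^i\mathtt d^j\mid i,j\ge1\,\}$ and the language $\{\,z\in\{\mathtt a,\mathtt b,\mathtt c\}^*\mid |z|_{\mathtt a}=|z|_{\mathtt b}=|z|_{\mathtt c}\,\}$, which is in $\mathcal M_2$ by Salvati (2015). ∎

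**Example 7** Let $r=1$, and let $P$ be the set of palindromes over $\{\mathtt a,\mathtt b\}$. Read the letters as binary digits $\delta$. The products of the matrices $\left(\begin{smallmatrix}2&0\\ \delta&1\end{smallmatrix}\right)$ and the products of their transposes compute, in one entry each, the binary values of a string and of its reversal. So Example 6 applies with $m=4$, and $P\in\mathcal E_{16}$.

However, $P$ is not a finite union of languages each of which is substitutable within finitely many sorts of substrings. Suppose that it were. Define palindromes by $y_1=\mathtt b$ and $y_{i+1}=y_i\,\mathtt a^{|y_i|}\,y_i$. Some three of them, $y_i,y_j,y_l$ with $i<j<l$, lie in the same member $K$ of the union and have the same sort there. Write $y_l=y_iv$. Since $y_i$ and $y_j$ share the context $\square$, the string $y_jv$ is in $K$, and so is a palindrome.

This palindrome ends with $y_l$, because $y_j$ ends with $y_i$. It therefore also begins with $y_l$, and so has period $|y_j|-|y_i|$. That is impossible, since it contains both $\mathtt b$ and $\mathtt a^{|y_j|}$. ∎

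**Example 8** Let $r=1$ and $X=\{\,\mathtt a^i\mathtt b\mathtt a^i\mathtt b\mathtt a^i\mid i\ge1\,\}$. Every subset of $X$ is substitutable. For if two distinct strings share a context, then its left and right parts are a common prefix and a common suffix of two distinct members of $X$, and so contain no $\mathtt b$. Each of the two strings then contains two $\mathtt b$s, and has no other context.

It follows that $\mathcal M_1\cap\mathcal E_2$ does not have finite elasticity as a class of languages, so Theorem 1 is not an instance of Wright's criterion. Since $X\in\mathcal M_2$, it also follows from (G) that a bound for one-hole contexts does not suffice for grammars of dimension 2.

Finally, the complement $F$ of $X$ is context-free, and the class $\{F\}$ has finite elasticity. Yet $\{\,F\cup K\mid K\in\mathcal M_1\cap\mathcal E_2\,\}$ is not identifiable, by (G) applied to $\{\mathtt a,\mathtt b\}^*$. So no sufficient condition for identifiability that is preserved by pointwise union can cover both Wright's criterion and bounded internal elasticity. ∎

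**Example 9** Let $r=1$, and let $h\colon\Upsilon^*\to\Sigma^*$ be a non-erasing homomorphism. Kanazawa (1994) deduces from his theorem that images under $h$ preserve finite elasticity. By contrast, the class

$$\{\,h[K]\mid K\subseteq\Upsilon^*\ \wedge\ K\in\mathcal M_1\cap\mathcal E_d\,\}$$

is identifiable for every $d$ if and only if $h$ is injective.

If $h$ is injective, apply Theorem 3(c) to the relation $\{\,(h(u),u)\mid u\in\Upsilon^*\,\}$, and then Theorem 1.

Otherwise, take $u\ne v$ with $h(u)=h(v)$. Since $h$ is non-erasing, $u$ and $v$ are not powers of one word, so $uv\ne vu$. Hence the homomorphism $g$ with $g(\mathtt a)=uv$ and $g(\mathtt b)=vu$ is injective. By Example 8 and Theorem 3(c), the languages $g[Y]$, for finite $Y\subseteq X$, all lie in one $\mathcal E_d$. By Example 6, we may take $d$ so large that $\mathcal E_d$ also contains the regular language $\{\,(uv)^{3i+2}\mid i\ge1\,\}$. The images of these languages under $h$ are $\{\,h(uv)^{3i+2}\mid i\ge1\,\}$ and all its finite subsets, so (G) applies.

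In particular, the bound $t$ in Theorem 3(c) cannot be replaced by mere finite-valuedness. ∎

**Example 10** The sets $T(G)$ cannot in general be made of polynomial cardinality, uniformly over alphabets. Let $r=1$, and over $2n$ distinct letters put

$$L_n=\{\mathtt a_1,\mathtt b_1\}\{\mathtt a_2,\mathtt b_2\}\cdots\{\mathtt a_n,\mathtt b_n\}.$$

This language has a grammar with $O(n)$ short rules. It is substitutable, since two strings that share a context are both empty or occupy the same positions.

For $z\in L_n$, let $J_z$ be the set of strings containing some letter that does not occur in $z$. If $c_1[w_1]$ and $c_2[w_2]$ are outside $J_z$, so is $c_2[w_1]$. Thus $e(J_z)\le1$, and by Theorem 3(a),

$$L_n\setminus\{z\}=L_n\cap J_z\in\mathcal E_3.$$

A learner for $\mathcal M_1\cap\mathcal E_3$ whose conjectures stay within the target must therefore see all $2^n$ strings of $L_n$ before it conjectures $L_n$. ∎
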